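# Fully Dynamic Nearest-Neighbor Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor (NN) condensation replaces a training set by a small subset that still classifies every training point correctly. The static algorithms RSS and VSS select $O(\kappa)$ and at most $k$ points, where $\kappa$ counts nearest enemies and $k$ counts border points. We show how to keep these size guarantees, up to constant factors, under arbitrary insertions and deletions in Euclidean space of fixed dimension $d$. For $d\le3$, we maintain a consistent subset of size $O(\kappa)$, and in fact within a constant factor of the smallest selective subset, in polylogarithmic amortized time. For every fixed $d$ and $\varepsilon>0$, we maintain a selective $\varepsilon$-coreset of size $O(k)$, also in polylogarithmic amortized time. Both algorithms are deterministic, run on a real RAM with integer logarithms, and change $O(1)$ selected points per update, amortized. No bound depends on the margin or the spread. Finally, for $d\ge6$, deterministically maintaining a consistent subset of size $O(\kappa)$ takes polynomial time per update, assuming the conjectured hardness of Hopcroft's problem.

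## 1 Introduction

A *training set* is a finite set $P\subset\mathbb R^d$ in which every point has a label, its *class*. The *nearest-neighbor rule* gives a query the class of its closest training point. Since much of $P$ usually has no influence on the answers, one would like to answer queries from a small subset $R\subseteq P$. Choosing this subset is known as *nearest-neighbor condensation*.

Training sets change: examples arrive, expire and get corrected. The known size guarantees for condensation concern a fixed set, and they are not easy to preserve. One insertion can change the nearest enemy of almost every point. One deletion can make a discarded point necessary. Moreover, selecting a point to correct one error can create other errors. This paper shows that a condensed set can nevertheless be kept both correct and small at little cost per update.

### 1.1 Preliminaries

We write $|x|$ for the Euclidean norm, which defines the NN rule, and $\|x\|$ for the maximum norm. The open Euclidean ball is $B(x,\rho)$.

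Points of different classes are *enemies*. The distance from $p\in P$ to its *nearest enemy* (NE) is $\mathsf d_{\rm ne}(p)$, and $B(p,\mathsf d_{\rm ne}(p))$ is its *NE ball*. A *border point* is one whose Voronoi cell shares a facet with that of an enemy. Let $\kappa$ be the number of distinct nearest enemies and $k$ the number of border points. A nonempty subset $R\subseteq P$ is:

- *consistent* if, for every $p\in P$, all points of $R$ nearest to $p$ have the class of $p$;
- *selective* if it meets every NE ball, which implies consistency;
- an *$\varepsilon$-coreset* if, for every query $q\in\mathbb R^d$, each point of $R$ nearest to $q$ has the class of some $(1+\varepsilon)$-approximate nearest neighbor of $q$ in $P$.

Let $\sigma$ be the minimum size of a selective subset. The parameters $\sigma,\kappa,k$ always refer to the *current* training set. When it has only one class, our size bounds should be read as $O(1)$.

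The set $P$ starts empty and never has more than $n$ points. An *update* inserts or deletes one point, and a change of label is two updates. The number of classes is arbitrary. Hidden constants depend on $d\ge2$ and $\varepsilon$. We use a real RAM with unit-cost integer logarithms and powers to a fixed base, as is customary for compressed quadtrees.

### 1.2 Related work

Consistency is due to Hart [13] and selectivity to Ritter et al. [14]. Minimizing the size of either kind of subset is NP-hard [15]. Gottlieb, Kontorovich and Nisnevitch [11] bounded the size of a consistent subset in terms of the *margin* $\gamma$, the least distance between enemies divided by the diameter.

The closest work is that of Flores-Velazco and Mount [9], who gave two quadratic-time algorithms for selective subsets. RSS selects $O(\kappa)$ points, so $\sigma=O(\kappa)$, and VSS selects at most $k$. They also showed that $\kappa\le k$. Later they introduced $\varepsilon$-coresets and constructed, in subquadratic time, coresets of size $O(\kappa\log(1/\gamma))$ for fixed $\varepsilon$ and doubling dimension [10]. The border points themselves can be found in $O(nk^2)$ time [6, 8].

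All these algorithms are static. Incremental heuristics such as IB2 [2] keep an arriving point if it is misclassified, but they do not maintain consistency. We know of no earlier fully dynamic algorithm with a size guarantee of $O(\kappa)$ or $O(k)$.

Several ingredients of our algorithms are borrowed. Cones are used as in Yao [17]. Rebuilding after a number of updates proportional to the solution size is a familiar device, found for example in Gupta and Peng [12]. Our choice of seeds follows the greedy order of RSS, and Lemma 2 extends the empty-ball argument of [9].

### 1.3 Our contributions

We propose two algorithms, DCS (*Dynamic Consistent Subset*) and DSS (*Dynamic Selective Subset*). Each keeps its subset explicitly and changes it by $O(1)$ points per update, amortized. The size bounds hold after every update.

| Algorithm | Dimension | Subset | Size | Amortized update time |
|---|---|---|---|---|
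| DCS | $d\le3$ | consistent | $O(\sigma)$, hence $O(\kappa)$ | $\log^{O(1)}n$ |
| DCS | fixed $d\ge4$ | consistent | $O(\sigma)$, hence $O(\kappa)$ | $O(n^{1-2/(\lfloor d/2\rfloor+1)+\delta})$, any $\delta>0$ |
| DSS | any fixed $d$ | selective $\varepsilon$-coreset, $\varepsilon$ fixed | $O(k)$ | $\log^{O(1)}n$ |

Both algorithms store all of $P$, since a deletion can make any point necessary. Classification uses only $R$.

The update time of DCS is that of half-space emptiness searching in $\mathbb R^d$, up to polylogarithmic factors. We prove a converse that loses one dimension: any deterministic algorithm with the $O(\kappa)$ guarantee solves offline half-space emptiness in $\mathbb R^{d-1}$. For $d\ge6$, this gives a conditional separation between the guarantees of RSS and VSS.

## 2 Results on dynamic condensation

Suppose we have a few *seeds*, such that every point is within a constant multiple of its NE distance from a seed. Sampling a constant number of points at every scale around each seed gives a selective subset, but the number of scales is unbounded. We therefore try to serve a whole range of scales with one point per direction. Whenever this fails, we obtain a ball confined to those scales that accounts for one unit of $\sigma$ or $k$.

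### 2.1 Cones, rings and witnesses

For DSS, assume $\varepsilon\le1$ and set $\alpha=\varepsilon/2$. For DCS, set $\alpha=1/2$. Fix, in this order,

$$A=30d^2,\qquad \theta=\frac{\alpha}{40d},\qquad \beta=\Big\lceil\frac{16d^2}{\theta}\Big\rceil,\qquad M=20d\beta^3,\qquad \eta=\frac{\alpha}{5\beta MA}.$$

In particular, $\eta\le\theta/4$. The *direction* of $x\ne0$ is $\hat x=x/\|x\|$, so $1\le|\hat x|\le\sqrt d$. The identity $\|x\|(\hat x-\hat y)=(x-y)+(\|y\|-\|x\|)\hat y$ gives

$$|\hat x-\hat y|\le 2\sqrt d\,|x-y|/\|x\|. \tag{1}$$

Partition the boundary of $[-1,1]^d$ into $O(1)$ boxes of diameter at most $\eta$, each within one facet. They span a family $\mathcal C$ of *cones* that partition $\mathbb R^d\setminus\{0\}$. Among points in a translated cone $z+C$, the *first* is the one minimizing $\|x-z\|$, with ties broken by a fixed order.

For $i\in\mathbb Z$, *ring $i$* about $z$ is $\{x:\beta^i\le\|x-z\|<\beta^{i+1}\}$. Divide it into $O(1)$ *cells*, by cone and by steps of $\eta\beta^i$ in $\|x-z\|$. Each cell has diameter at most $2\eta\beta^{i+1}$.

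**Lemma 1.** *Let $p,g\ne z$ satisfy $\|g-z\|\le\|p-z\|$.*

*(a) If the directions of $p-z$ and $g-z$ are within distance $1/2$, then $|p-g|\le|p-z|-\|g-z\|/2$. If also $p$ and $g$ lie in rings $i,\dots,j$ about $z$, the closed ball centered at $p$ with radius $|p-g|$ lies in rings $i-1,\dots,j+1$.*

*(b) Suppose $p$ and $g$ lie in the same cone at $z$. Let $B$ be an open ball of radius $\rho$ with $z\in\overline B$ and $B(p,\alpha\rho)\subseteq B$. Then $g\in B$.*

*Proof.* Take $z=0$. For (a),

$$|p-g|\le\big|p-\|g\|\hat p\big|+\|g\|\,|\hat p-\hat g|\le|p|-\|g\|/2.$$

Hence every $x$ in the ball satisfies $\|g\|/(2\sqrt d)\le\|x\|\le2\sqrt d\,\|p\|$, and $\beta\ge2\sqrt d$.

For (b), the point $y=\|p\|\hat g$ satisfies $|y-p|\le\eta\|p\|\le2\eta\rho<\alpha\rho$, so $y\in B$. The point $g$ lies on the segment from $z$ to $y$ and differs from $z$. ∎

A *witness* is a closed ball together with two enemies that it contains. For DCS we also require one of the two to be its center. Write $\tau=\sigma$ for DCS and $\tau=k$ for DSS.

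**Lemma 2.** *Some set of $\tau$ points meets every witness whose two points belong to $P$.*

*Proof.* For DCS, a witness contains the NE ball of its center, so a minimum selective subset works.

For DSS we use the border points. Call two points adjacent if their Voronoi cells share a facet, and let $c$ be the center of the witness. A point whose cell misses $c$ has an adjacent point strictly closer to $c$. The cells that contain $c$ cover a neighborhood of $c$, so they are connected through facets. Thus the points of $P$ inside the witness induce a connected graph. Since two classes occur among them, some edge of this graph joins enemies. ∎

### 2.2 Long ranges of scales

The next lemma isolates the places where many scales have to be handled together. A *zone* is a range of consecutive rings about a seed, possibly infinite in either direction. Its *enlargement* adds two rings at each finite end.

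**Lemma 3.** *Given a nonempty set $Z$ of $m$ seeds, one can compute in $O(m\log(2m))$ time $O(m)$ zones and $O(m)$ extra rings about seeds, such that:*

1. *the enlarged zones are pairwise disjoint;*
2. *every point $x$ in ring $i$ of a zone satisfies $\beta^i\le M\operatorname{dist}(x,Z)$;*
3. *every point $x\notin Z$ outside the zones lies in an extra ring whose index $i$ satisfies the same inequality.*

*Proof.* A well-separated pair decomposition [3] gives, in the stated time, a graph on $Z$ with $O(m)$ edges and the following property. For all seeds $z\ne z'$, some edge $ab$ satisfies $|z-a|,|z'-b|\le|z-z'|/10$. By induction on distances, $z$ and $z'$ are joined by a path whose edges have length at most $1.2|z-z'|$.

Run Kruskal's algorithm on this graph, and call the $2m-1$ components that arise *clusters*. For a cluster $K$, fix $z_K\in K$ and let $D_K$ be the diagonal of its bounding box. Let $\ell_K$ be the length of the edge that merges $K$ into a larger cluster, with $\ell_Z=\infty$. Every edge leaving $K$ has length at least $\ell_K$, so $\operatorname{dist}(K,Z\setminus K)\ge\ell_K/2$. Define

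$$\mathcal A_K=\{x:\ 2D_K<\|x-z_K\|<\ell_K/(8d)\}.$$

The zone of $K$ consists of the rings about $z_K$ that lie in $\mathcal A_K$ together with the two rings on either side.

Points of $\mathcal A_K$ are within distance $\ell_K/8$ of $z_K$. Hence disjoint clusters have disjoint sets $\mathcal A_K$. If $K\subsetneq K'$, then $\ell_K\le D_{K'}$, so $\mathcal A_K$ lies within distance $2D_{K'}$ of $z_{K'}$ and misses $\mathcal A_{K'}$. This proves item 1. The same bounds give $\operatorname{dist}(x,Z)\ge\|x-z_K\|/2$ on $\mathcal A_K$, which proves item 2.

For item 3, let $z$ be a seed nearest to $x$, and put $\rho=|x-z|$. Take the smallest cluster $K\ni z$ with $\ell_K>M\rho$. If $D_K<\rho/M$, then $\rho/\sqrt d\le\|x-z_K\|\le2\rho$, and the choice of $M$ puts $x$ in the zone of $K$.

Otherwise $K$ has diameter at least $\rho/(M\sqrt d)$, and by minimality it is connected by edges of length at most $M\rho$. Walking from $z$ along these edges, we find a seed $z'$ with

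$$\rho/(2M\sqrt d)\le|z-z'|\le2M\rho.$$

The edge $ab$ associated with $z,z'$ has length $\Theta(\rho)$, and $\rho\le|x-a|\le M\rho$. So it suffices to take, about each endpoint of each edge $ab$, the $O(1)$ rings whose radii are within a suitable constant factor of $|a-b|$. ∎

### 2.3 The algorithms

Both algorithms work in *epochs*. A point of $P$ is *old* if it has been present since the epoch began, and *new* otherwise. The seeds and zones stay fixed during an epoch, even if a seed is deleted from $P$.

**The selected subset.** The algorithms maintain a set $S\subseteq P$. During an epoch, a point leaves $S$ only when it is deleted. The *sample* of a ring consists of the first old point of each cell that has one. Points enter $S$ in two ways.

- To *fill* a ring of a zone, add its sample to $S$. A ring is filled at most once per epoch.
- To *pin* a point, add it to $S$. If it lies in ring $l$ of an enlarged zone, also fill those of the rings $l-1,l,l+1$ that belong to the zone.

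The old points in the unfilled rings of a zone are covered by disjoint *blocks*. A block is a range $[i,j]$ of unfilled rings that passed the test below when it was created. For each cone $C$ that has old points in $[i,j]$, the first of them is the *leader* $g_C$. The selected subset $R$ consists of $S$ and the leaders of all blocks.

**The test.** This is the only step in which the two algorithms differ. Call cones $C,C'$ *linked* if some $u\in C$ and $v\in C'$ satisfy

$$|\hat u-\hat v|\le1/4\quad\text{(DCS)},\qquad\qquad|\hat u+\hat v|>\theta\quad\text{(DSS)}.$$

In both cases each cone is linked to itself, and directions in unlinked cones are more than $1/4$ apart. A range $[i,j]$ *passes* if the following hold for each of its leaders $g_C$.

- **(T1)** All old points in rings $i-1,\dots,j+1$ that lie in cones linked to $C$ have the class of $g_C$.
- **(T2, for DCS only)** Let $r$ be any enemy of $g_C$ among the leaders of $[i,j]$ and the samples of rings $i-1$ and $j+1$. Then $|p-g_C|<|p-r|$ for every old point $p$ in cone $C$ and rings $i,\dots,j$.

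An empty range passes. Algorithm 1 divides a run of unfilled rings into blocks.

> **Algorithm 1: Split$[i,j]$**
> 1. If the run has no old points, stop. Otherwise shrink it so that its first and last rings have old points.
> 2. If $[i,j]$ passes, make it a block and stop.
> 3. Find $i-1\le a<b\le j$ such that $[i,a]$ passes, $[i,b]$ fails, and no ring strictly between $a$ and $b$ has old points.
> 4. Make $[i,a]$ a block if it is nonempty, and fill ring $b$. Count this as a *cut* with range $[i,b]$.
> 5. Split$[b+1,j]$.

Step 3 takes $O(\log n)$ tests, although passing is not a monotone property. Start with $a=i-1$ and $b=j$. If $z$ is the center of the zone, the value $\|p-z\|$ of each old point occurs in one of the $2d$ sorted lists of values $\pm(p_h-z_h)$. Treat these lists in turn. While a list has values in rings strictly between $a$ and $b$, take the ring $l$ of their median and test $[i,l]$. Set $a=l$ if it passes, and $b=l$ otherwise.

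> **Algorithm 2: Start an epoch**
> 1. Declare all points of $P$ old.
> 2. For each $y$ in the current set $R$, find an enemy $y'\in P$ nearest in the maximum norm. Form the closed cube with center $y$ and half-side $|y-y'|$.
> 3. Scan the cubes by increasing size, keeping each one that misses all cubes kept so far. Let $Z$ be the set of their centers.
> 4. Discard $S$ and all blocks. Apply Lemma 3 to $Z$.
> 5. Pin the seeds in $P$ and the samples of all extra rings.
> 6. Split each maximal run of unfilled rings in each zone.

If $P$ has fewer than two classes, steps 2 and 3 are replaced by choosing a single seed: any point of $P$, or the origin if $P$ is empty.

Let $t$ count the updates in the current epoch, and let $W$ be $|Z|$ plus the number of cuts made in it. Put $c=3|\mathcal C|+10$.

> **Algorithm 3: Insert or delete $x$**
> 1. For an insertion, add $x$ to $P$ and pin it. For a deletion, remove it from $P$ and $S$.
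> 2. For each cone $C$, pin the first old point in $x+C$, if there is one.
> 3. Dissolve every block that has lost a leader or contains a newly filled ring. Split each maximal run of its unfilled rings.
> 4. If $t\ge W/(2c)$, start a new epoch.

Two properties hold after each update, directly from these steps. Every old point of a zone lies in a filled ring or in a block. Also, each ring adjacent to a block is filled, lies outside the zone, or has no old points.

### 2.4 Correctness

We prove by induction over the epochs that, at the start of each one,

$$\operatorname{dist}(p,Z)\le A\,\mathsf d_{\rm ne}(p)\qquad\text{for all }p\in P. \tag{2}$$

This is trivial when there are fewer than two classes, and so holds for the first epoch. Assume it for the current epoch.

A *probe* is a triple $(p,e,B)$, where $p,e\in P$ are enemies and $B$ is an open ball of some radius $\rho$ with $e\in\overline B$ and $B(p,\alpha\rho)\subseteq B$. For example, a point, its nearest enemy and its NE ball form a probe.

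**Lemma 4.** *For every probe $(p,e,B)$, the set $S$ meets $B$, unless $p$ and $e$ are both old and $p$ lies in a block.*

*Proof.* If $p$ is new or a seed, then $p\in S\cap B$. So let $p$ be old and not a seed.

It suffices to show that $S$ met $B$ at some time in the epoch. Indeed, when a point $x\in S\cap B$ is deleted, we pin the first old point in the cone at $x$ that contains $p$. This point lies in $B$ by Lemma 1(b).

If $e$ is new, the same argument applies to the insertion of $e$. Otherwise, suppose $p$ is in no block. By Lemma 3, $p$ lies in a ring $i$ whose sample was added to $S$, with $\beta^i\le M\operatorname{dist}(p,Z)$. By (2), the point sampled from the cell of $p$ was at distance at most

$$2\eta\beta^{i+1}\le2\eta\beta MA\,|p-e|\le4\eta\beta MA\rho<\alpha\rho$$

from $p$. It therefore lay in $B$. ∎

Now let $p$ be an old point in a block $[i,j]$ about $z$. Condition (T1) survives the deletion of non-leaders, so $p$ has the class of its leader. Every old enemy $e$ of $p$ satisfies

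$$|p-e|\ge\|p-z\|/(8\sqrt d). \tag{3}$$

Indeed, if $e$ lies in rings $i-1,\dots,j+1$, its cone is not linked to that of $p$, and (1) applies. Otherwise $|p-e|\ge(1-1/\beta)\|p-z\|$.

**Lemma 5.** *The seeds of the next epoch satisfy (2).*

*Proof.* Assume there are at least two classes. We claim that every $p\in P$ has a point $y\in R$ of its own class with $|p-y|\le8d\,\mathsf d_{\rm ne}(p)$. This is clear if $S$ meets the NE ball of $p$. Otherwise, by Lemma 4, $p$ lies in a block about some $z$ and its nearest enemy is old. Its leader $y$ satisfies $|p-y|\le\sqrt d\,\|p-z\|$ by Lemma 1(a), and (3) gives the claim.

It follows that $\mathsf d_{\rm ne}(y)\le(8d+1)\mathsf d_{\rm ne}(p)$. The cube of $y$ has half-side at most $\sqrt d\,\mathsf d_{\rm ne}(y)$, and it meets a kept cube that is no larger. So some new seed is within $2d\,\mathsf d_{\rm ne}(y)$ of $y$. Finally, $8d+2d(8d+1)\le A$. ∎

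Thus the quality of the seeds does not deteriorate from one epoch to the next.

The set $R$ is nonempty whenever $P$ is. New points belong to $S$, and old points in blocks have leaders. Any other old point has caused an addition to $S$, and step 2 of Algorithm 3 keeps $S$ nonempty while that point remains. We may therefore assume at least two classes in the next two lemmas.

**Lemma 6.** *The subset maintained by DCS is consistent.*

*Proof.* If $S$ meets the NE ball of $p$, then $p$ is correctly classified. Otherwise $p$ is an old point in a block $[i,j]$, with a leader $g$ of its own class. Suppose an enemy $r\in R$ satisfies $|p-r|\le|p-g|$. By Lemma 1(a), $r$ lies in rings $i-1,\dots,j+1$.

The point $r$ was never pinned, since that would have filled a ring of the block. It was not selected in another zone, since enlarged zones are disjoint. It is not a leader of another block, since the two adjacent rings contain no such leader. So $r$ is a leader of this block, or was selected by filling ring $i-1$ or $j+1$.

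In the latter case, the ring was filled either before the block was created or in the same step. Old points only disappear during an epoch, so $r$ was still first in its cell when the block was tested. In both cases (T2) gave $|p-g|<|p-r|$, a contradiction. ∎

**Lemma 7.** *The subset maintained by DSS meets the ball of every probe. Consequently, it is selective and an $\varepsilon$-coreset.*

*Proof.* Let $(p,e,B)$ be a probe of radius $\rho$. By Lemma 4 we may assume that $p$ and $e$ are old, and that $p$ lies in a block $[i,j]$ with leader $g$. Place the center of the zone at the origin, and put $a=\|p\|$ and $b=\|g\|\le a$. We show that $g\in B$.

If $e$ lies beyond ring $j+1$, then $2\rho\ge(\beta-1)a$. Hence $|p-g|\le\sqrt d\,a<\alpha\rho$, as required.

Otherwise we can write

$$e=-s\hat g+w,\qquad s\ge0,\quad|w|\le\theta(b+s).$$

If $e$ lies in rings $i-1,\dots,j+1$, its cone is not linked to that of $g$, and we take $s=\|e\|$. If $\|e\|<\beta^{i-1}$, we take $s=0$, since $|e|\le\sqrt d\,b/\beta\le\theta b$. Define

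$$\lambda=\frac{b+s}{a+s}\in(0,1],\qquad y=a\hat g-\frac{a-b}{b+s}\,w.$$

Then $g=(1-\lambda)e+\lambda y$. By (3) we have $a\le16\sqrt d\,\rho$, so

$$|y-p|\le(\eta+\theta)a\le32\sqrt d\,\theta\rho<\alpha\rho.$$

Thus $y\in B$, and therefore $g\in B$. In particular, $R$ is selective.

Finally, let $q$ be a query whose nearest point $p\in P$ is at distance $\delta$. Let $e$ be the enemy of $p$ closest to $q$, and put $\rho=\max\{(1+\varepsilon)\delta,|q-e|\}$. Then $\rho-\delta\ge\varepsilon\rho/(1+\varepsilon)\ge\alpha\rho$, so $(p,e,B(q,\rho))$ is a probe. Every point of $R$ nearest to $q$ therefore lies in $B(q,\rho)$. It is either a $(1+\varepsilon)$-approximate nearest neighbor of $q$, or it is closer to $q$ than $e$ and has the class of $p$. ∎

### 2.5 Selection size and update time

**Lemma 8.** *If a range $[i,j]$ fails the test, some witness lies within rings $i-2,\dots,j+2$.*

*Proof.* For DCS, a failure of (T1) gives two enemies in rings $i-1,\dots,j+1$ whose directions are within $1/4+2\eta\le1/2$. Apply Lemma 1(a), centering the ball at the one with the larger maximum norm about the center of the zone. If (T1) holds and (T2) fails, there are enemies $p,r$ with $|p-r|\le|p-g_C|$. The closed ball centered at $p$ with radius $|p-g_C|$ is a witness, and Lemma 1(a) applies again.

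For DSS, place the center of the zone at the origin. A failure gives enemies $p,q$ in rings $i-1,\dots,j+1$ with $|\hat p+\hat q|>\theta-2\eta\ge\theta/2$. Applying (1) to $p/|p|$ and $-q/|q|$ gives

$$\Big|\frac p{|p|}+\frac q{|q|}\Big|\ge\frac{\theta}{4d}.$$

So the unit vector $u$ bisecting $p$ and $q$ satisfies $u\cdot x\ge s|x|$ for $x\in\{p,q\}$, where $s=\theta/(8d)$. Put $a=\max\{|p|,|q|\}$ and $b=\min\{|p|,|q|\}$. For both points,

$$\Big|x-\frac as u\Big|^2\le|x|^2-2a|x|+\frac{a^2}{s^2}\le\frac{a^2}{s^2}-ab\le\Big(\frac as-\frac{bs}2\Big)^2.$$

The closed ball with center $(a/s)u$ and radius $a/s-bs/2$ is thus a witness. Its points have Euclidean norm between $bs/2$ and $2a/s$. Since $\beta\ge2\sqrt d/s$, it lies in the stated rings. ∎

**Lemma 9.** *After $t$ updates of an epoch, $W\le6\tau+1+ct$.*

*Proof.* Give each seed $y$ the witness centered at $y$ with radius $|y-y'|$. These witnesses lie in disjoint cubes. The only seed without one is the single seed chosen when there are fewer than two classes.

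Give each cut the witness that Lemma 8 provides for its range. *Retire* a witness when one of its two points is deleted. Also retire the witness of a cut when the block created by that cut is dissolved.

Cuts made after the start of the epoch lie inside dissolved blocks. Hence, within a zone, the cuts with unretired witnesses have disjoint ranges. Enlarged zones are disjoint as well, so a point of space lies in at most five unretired witnesses of cuts, and at most one of a seed. By Lemma 2, at most $6\tau$ witnesses are unretired.

A deleted point belongs to at most six unretired witnesses. An update pins at most $|\mathcal C|+1$ points, so it dissolves at most $3(|\mathcal C|+1)+1$ blocks. Each update therefore retires at most $c$ witnesses. ∎

Let $H_d(n)\ge1$ be a nondecreasing bound on the amortized time per operation of a deterministic structure for *half-space emptiness*. Such a structure stores up to $n$ points of $\mathbb R^d$ under insertions and deletions, and decides whether a closed half-space contains any of them. For $d\le3$, one can take $H_d(n)=O(\log^4n)$ [4]. For $d\ge4$ and any $\delta>0$, balancing the query and update times of Agarwal and Matoušek [1] gives $H_d(n)=O(n^{1-2/(\lfloor d/2\rfloor+1)+\delta})$.

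**Theorem 1.** *For fixed $d$, DCS maintains a consistent subset of size $O(\sigma)$ in amortized time $H_d(n)\log^{O(1)}n$ per update. The amortized number of changes to the subset is $O(1)$.*

**Theorem 2.** *For fixed $d$ and $\varepsilon>0$, DSS maintains a selective $\varepsilon$-coreset of size $O(k)$ in amortized time $\log^{O(1)}n$ per update. The amortized number of changes to the subset is $O(1)$.*

*Proof of Theorems 1 and 2.* Correctness is given by Lemmas 6 and 7.

An epoch pins $O(|Z|+t)$ points, fills $O(W+t)$ rings and creates $O(W+t)$ blocks. Each of these contributes $O(1)$ selected points. So both $|R|$ and the total number of changes to $R$ in the epoch are $O(W+t)$. Between updates we have $t<W/(2c)$, and Lemma 9 then gives $W\le12\tau+2$. This proves the size bounds.

All searches among old points take place in sets $\{x\in z+C:a\le\|x-z\|<b\}$. These are intersections of $O(1)$ half-spaces with normals from a fixed finite set. We use dynamic multilevel range trees [16], with the label as one more coordinate. In polylogarithmic time they find the first or last point in such a set, optionally excluding one class. This supports samples, leaders, (T1), and nearest enemies in the maximum norm.

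Each instance of (T2) asks whether such a set contains an old point of one closed half-space. A half-space emptiness structure at the last level answers this, multiplying query and update times by $H_d(n)$. DSS does not need this level. Points are inserted into the trees when they become old.

The remaining operations take polylogarithmic time each. Balanced search trees store the sorted coordinates, blocks and filled rings. Each enlarged zone is a union of $O(1)$ boxes, so orthogonal searching locates a point among the zones. In Algorithm 2, a cube meets a cube that is no larger exactly when it contains one of that cube's corners, which is again an orthogonal query.

An epoch thus uses $O((W+t)\log n)$ operations, including the computation of the next seeds. A completed epoch has $W\le2ct$, so its cost is charged to its own updates. The current epoch has $W=O(\tau+1)=O(|P|+1)$, which is charged to the insertions made so far. The same charging applies to the changes in $R$. ∎

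### 2.6 What about $O(\kappa)$ in higher dimensions?

DCS needs half-space queries, while DSS does not. We now show that such queries are inherent in the stronger size guarantee.

In *offline half-space emptiness* in $\mathbb R^{d-1}$, we are given $m$ integer points and $m$ half-spaces

$$x_{d-1}>h_0+h_1x_1+\dots+h_{d-2}x_{d-2}$$

with integer coefficients. All input numbers have absolute value at most $Q\ge2$. We must decide whether some half-space contains one of the points.

**Theorem 3.** *Let $F$ be a positive integer. Suppose a deterministic algorithm maintains a consistent subset of size at most $F\kappa$, in amortized time $T\ge1$ per update, for two-class training sets of up to $(2F+1)m+2$ points in $\mathbb R^d$. Then offline half-space emptiness in $\mathbb R^{d-1}$ can be solved in $O(FmT+m\log m)$ time. The reduction uses coordinates of $O(F\log Q)$ bits.*

*Proof.* Remove duplicates and put $\delta=1/(10dQ)$. Map each point $a$ and each half-space $h$ to

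$$u=(1,\ \delta^2a_{d-1},\ \delta a_1,\dots,\delta a_{d-2}),\qquad v=(-\delta^2(h_0+\tfrac12),\ 1,\ -\delta h_1,\dots,-\delta h_{d-2}).$$

Call the resulting sets $U$ and $V$. All these vectors have norm between $1$ and $2$. We have $u\cdot v\ge\delta^2/2$ if $a$ lies in $h$, and $u\cdot v<0$ otherwise.

Let $\Gamma=20/\delta^2$. Level $0$ of the training set consists of a blue point $b_0$ at the origin and a red point $r_0=(1,1,0,\dots,0)$. For $1\le i\le2F+1$, level $i$ is a blue copy $\Gamma^iU$ if $i$ is odd, and a red copy $\Gamma^iV$ if $i$ is even. Every blue point other than $b_0$ is closer to $r_0$ than to $b_0$. Since $\Gamma>6$, we also have:

$(*)$ If $p$ and $x$ are at levels at most $l$, and $y$ is at a higher level, then $|p-x|<|p-y|$.

Suppose no product $u\cdot v$ is positive. Then enemies $p,q$ at positive levels satisfy $|p-q|>\max\{|p|,|q|\}$. So $r_0$ and $b_0$ are the only nearest enemies, and $\kappa=2$. Consequently, if the maintained subset ever has more than $2F$ points, we can answer *yes*.

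Assume instead that $|R|\le2F$. By $(*)$, both $b_0$ and $r_0$ are classified by the lowest level that meets $R$. Hence that level is $0$, and both points are selected. Level $1$ also meets $R$, since otherwise its points would be classified by $r_0$. Let $j+1\ge2$ be the first level that misses $R$, which exists because $|R|\le2F$. Choose $x\in R$ at level $j$.

We claim that $x\cdot p<0$ for every $p$ at level $j+1$. By $(*)$ and consistency, a selected point $y$ nearest to $p$ lies below level $j$. If $x\cdot p>0$, then

$$|p-x|^2-|p|^2\le4\Gamma^{2j}-\delta^2\Gamma^{2j+1}=-16\Gamma^{2j},$$

whereas $|p-y|^2-|p|^2\ge-2|p||y|\ge-8\Gamma^{2j}$. This contradicts the choice of $y$.

So the vector of which $x$ is a copy takes part in no positive product. Delete it and all its copies, which does not change the answer, and repeat. If $U$ or $V$ becomes empty, answer *no*. There are at most $2m$ rounds, each with $O(F)$ updates and $O(F)$ other work. ∎

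*Hopcroft's problem* asks whether any of $m$ points in the plane lies on any of $m$ lines $y=sx+t$. It can be solved in $O(m^{4/3})$ time [5]. This exponent is conjectured to be optimal, and is known to be so for a restricted class of algorithms [7].

**Corollary 4.** *Assume that Hopcroft's problem requires $m^{4/3-o(1)}$ time in our model for integer inputs of $O(\log m)$ bits. Then, for fixed $d\ge6$, every deterministic algorithm that maintains a consistent subset of size $O(\kappa)$ needs amortized update time $n^{1/3-o(1)}$.*

*Proof.* For integers, incidence is equivalent to $(y-sx-t)^2<1$. This is a half-space condition of the required form on $(x,y,x^2,xy,-y^2)\in\mathbb Z^5$. Pad with leading zeros if $d>6$, and apply Theorem 3 with constant $F$. ∎

## 3 Open problems

- In $\mathbb R^4$, can a consistent subset of size $O(\kappa)$ be maintained in polylogarithmic time? Theorems 1 and 3 leave this case open.
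- The reduction of Theorem 3 chooses its deletions by looking at the selected subset. Does randomization help when the updates are fixed in advance?
- The subset of DCS need not be selective. Can a selective subset of size $O(\sigma)$ be maintained in polylogarithmic time in the plane?
- Can the amortized bounds be made worst-case?
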